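\documentclass{article}
\usepackage[a4paper,total={6in,10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\Nor}{\mathsf N}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\SGD}{\mathrm{SGDRisk}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Nonlinearly Preconditioned SGD Matches Every Estimator\\ for Gaussian Least Squares: The Exact Price of a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioning allows single-pass stochastic gradient descent (SGD) to compete with ridge regression in least squares. We show that, once the preconditioner may be nonlinear, it allows SGD to compete with every estimator, and we determine the exact cost in samples. Consider Gaussian least squares with known covariance and signal-to-noise ratio at most $\rho$, in any dimension. For every estimator that uses $N$ samples, there is a preconditioner with which one pass of mini-batch SGD over $(1+\epsilon)(1+\log(1+\rho))N$ samples has at most $1+\epsilon$ times the estimator's excess risk, plus a dimension-free $O(1/N)$ term. The same preconditioner works for all true parameters at once. The factor $1+\log(1+\rho)$ is optimal: no method that sees the data through gradients and losses of large mini-batches improves it, whatever its memory and running time. The overhead vanishes on low-risk parameter sets of metric entropy $o(N)$. In particular, it vanishes against every estimator that is linear in the labels, wherever that estimator generalizes.
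\end{abstract}

\section{Introduction}
Single-pass SGD reads each example once, keeps a few vectors in memory, and often generalizes well without an explicit penalty. A demanding way to measure this \emph{implicit regularization} is to compare SGD with another estimator on each problem instance separately. For least squares, Zou et al.\ \cite{zou} compared it with ridge regression and found instances on which SGD needs many more samples. Su, Zou and Wu \cite{su} proposed the preconditioner $(\beta H+I)^{-1}$, where $H$ is the data covariance. They showed that it closes this gap up to constant factors at sufficiently large sample sizes, and that a variant competes with ridge regression under other quadratic penalties.

Ridge regression is only one competitor. Later instance-wise results treat gradient descent and other spectral filters \cite{wu,kim}, which are also linear in the labels. Estimators that exploit sparsity, low rank or other structure are nonlinear, and they usually store the whole sample and revisit it many times. It is not clear that a pass of gradient steps retains the information they use. This leads to our question:
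\begin{center}
\emph{Which estimators can single-pass SGD match through preconditioning,\\ and how many extra samples does it need?}
\end{center}
For Gaussian data with known covariance, it can match all of them, and the sample inflation is
\[
\Gamma_\rho:=1+\log(1+\rho),
\]
where $\rho$ bounds the signal-to-noise ratio. Two difficulties arise in proving this. An arbitrary competitor has no risk formula to compare against. Moreover, the preconditioner must be nonlinear and can change abruptly, so the usual bias--variance recursions for SGD do not apply.

\paragraph{Our contributions.}
\begin{itemize}
\item We extend the preconditioner of \cite{su} to a nonlinear family indexed by a probability measure. For every estimator on $N$ samples, one member of the family lets SGD match its excess risk at every true parameter, up to a factor $1+\epsilon$ and an additive $O(1/N)$, using $(1+\epsilon)\Gamma_\rho N$ samples (Theorem~\ref{thm:main}). No constant depends on the dimension, the covariance or the estimator.
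\item We bound the overhead by two samples per nat of metric entropy on any set where the competitor has small risk (Theorem~\ref{thm:entropy}). Hence ridge regression with any quadratic penalty, gradient descent and principal component regression are matched, where they generalize, with both the risk ratio and the sample ratio close to one (Corollary~\ref{cor:linear}).
\item We prove that $\Gamma_\rho$ cannot be reduced by any gradient method whose batch size exceeds a constant (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Notation.} We write $\|w\|_H^2=w^\top Hw$ and $x_+=\max(x,0)$. Gaussian laws are denoted by $\Nor$, mutual information by $\mathsf I$, and logarithms are natural. The letter $C$ denotes a constant that depends only on $\rho$, the accuracy $\epsilon$ and the batch size $b$. The symbols $o(\cdot)$ and $o_P(\cdot)$ refer to $N\to\infty$. They are uniform over the dimension, the covariance, the prior and the estimator.

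\section{Related Work}
{\bf Instance-wise Comparisons.} Beyond \cite{zou,su}, gradient descent is known to dominate ridge regression \cite{wu}, and principal component regression dominates all monotone spectral filters \cite{kim}. These results hold up to constant factors and concern linear estimators. Their algorithms do not need to know $H$. Wan and Fang \cite{wan} obtain near-optimal rates on power-law classes with momentum and a low-rank preconditioner. Single-pass methods also match empirical risk minimization when the sample size is large relative to the dimension and the conditioning \cite{pj,frostig}.

{\bf Nonlinear Preconditioning.} Mirror descent is universal for online convex optimization in the sense of worst-case regret \cite{sst}. Early-stopped multi-pass mirror descent obeys risk bounds like those of constrained least squares \cite{vkr,wkr}. Our update has the form of proximal follow-the-regularized-leader \cite{mcmahan}. Its closest relatives are assumed density filtering \cite{opper,rossi} and mini-batch approximate message passing \cite{manoel}, which also maintain a prior multiplied by one Gaussian factor. Manoel et al.\ \cite{manoel} compute the gap between streaming and batch inference for i.i.d.\ priors in the proportional limit. We borrow this form of update, add a damping term, and determine the worst gap over all estimators.

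{\bf Regression and Gaussian Denoising.} For i.i.d.\ priors, the asymptotic Bayes risk of regression is determined by a denoising problem \cite{rp,bmdk}. As a tool, we prove a one-sided comparison of this kind for arbitrary priors. It uses the I-MMSE identity \cite{gsv}, stochastic localization \cite{eldan}, and a pathwise form of adaptive interpolation \cite{bm}.

{\bf Lower Bounds for Single-pass Methods.} With limited memory, noiseless regression needs more samples as the target precision grows \cite{ssv,openai}. Our lower bound restricts access to the data instead of memory, and it identifies an exact constant. Its hard instance builds on the all-or-nothing threshold of sparse regression \cite{rxz}.

\section{Problem Setup and Preliminaries}
We observe independent copies of $(x,y)\in\R^d\times\R$, where $y=\la x,w^*\ra+\xi$ and $d$ is arbitrary.

\begin{assumption}[Gaussian data]
$x\sim\Nor(0,H)$ and $\xi\sim\Nor(0,\sigma^2)$ are independent. The matrix $H\succ0$ and the noise level $\sigma>0$ are known.
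\end{assumption}
\begin{assumption}[Bounded signal-to-noise ratio]
$w^*\in\cB:=\{w:\|w\|_H^2\le\rho\sigma^2\}$.
\end{assumption}

Both assumptions hold throughout. The excess risk of $w$ under the squared loss is $\|w-w^*\|_H^2$.

\noindent\textbf{Competing estimators.} An estimator $\cA$ is any measurable, possibly randomized, map from $N$ samples to a vector $\hat w$. It may depend on $H$, $\sigma$ and $\rho$, and it may use unlabeled data. Its risk function is
\[
\Risk_\cA(w^*):=\E\|\hat w-w^*\|_H^2 .
\]
Methods that output a nonlinear predictor, such as a neural network, are also covered, because projecting a predictor onto the linear functions in $L^2(\Nor(0,H))$ cannot increase its excess risk. Neither can projecting onto $\cB$ or averaging out internal randomness. In the proofs we therefore take $\hat w$ to be a deterministic function of the sample with values in $\cB$.

\noindent\textbf{Gradient methods.} A gradient method with batch size $b$ chooses a point $w_t$ at step $t$. A fresh batch $(X_t,y_t)\in\R^{b\times d}\times\R^b$ is drawn, with residual $r_t=y_t-X_tw_t$. The method receives only the negative gradient $X_t^\top r_t$ and the loss $\frac12\|r_t\|^2$. Its queries and output may depend arbitrarily on the past. A run of $K$ steps uses $Kb$ samples.

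\noindent\textbf{General set-up.} For the upper bounds, fix $\epsilon\in(0,1)$ and an integer $b\ge40/\epsilon$, and put
\begin{equation}\label{eq:par}
\kappa=\frac{\epsilon}{20},\quad \gamma=\frac{b-2}{1+\kappa},\quad q=\Big\lceil\frac{6(1+4\rho)}{\kappa}\Big\rceil,\quad h=\frac Nq,\quad S=N+2h,\quad \delta=\frac{\kappa}{32q}.
\end{equation}
Given a budget $\Gamma\in[1,\Gamma_\rho]$, our algorithm takes $K=\lfloor(1+\epsilon)\Gamma N/b\rfloor$ steps.

\section{Main Results}
\noindent\textbf{Overview of the results.} We first define the preconditioner. We then bound the risk of SGD from above, and the risk of any estimator from below, by one denoising quantity. A minimax argument turns these averaged bounds into a guarantee at every instance. Finally we show that the sample inflation is optimal. All proofs are in the appendix.

\subsection{Design of the Preconditioner}
\noindent\textbf{Motivation of design.} SGD started at zero is linear in the labels whenever its step sizes and preconditioning matrices do not depend on them. Take $H=I$ and $\sigma=1$. Every linear estimator has risk at least $\rho d/(d+\rho N)$ at some one-sparse $w^*\in\cB$ (Appendix~\ref{app:main}), while the Lasso achieves $O(\log d/N)$. A universal family must therefore be nonlinear. To find one, note that $\theta\mapsto(\beta H+M)^{-1}\theta$ is a posterior mean under the prior $\Nor(0,M^{-1})$. We replace this prior by a general one.

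\noindent\textbf{Design of the preconditioner.} For a probability measure $\pi$ on $\cB$, let
\[
m_\pi(\tau,\theta)=\frac{\int w\,e^{\la\theta,w\ra-\tau\|w\|_H^2/2}\,\pi(dw)}{\int e^{\la\theta,w\ra-\tau\|w\|_H^2/2}\,\pi(dw)} .
\]
The preconditioner $G_\pi(\tau,\theta)$ is the unique solution $w$ of
\begin{equation}\label{eq:G}
w=m_\pi(\tau,\theta-\kappa\tau Hw).
\end{equation}
The damping term $\kappa\tau Hw$ keeps $G_\pi$ stable even where $m_\pi$ is steep.

\noindent\textbf{Preconditioned SGD.} Starting from $\tau_0=0$ and $\theta_0=0$, iterate
\begin{equation}\label{eq:sgd}
\begin{aligned}
w_t&=G_\pi(\tau_t,\theta_t), &\qquad \eta_t&=\gamma/\|r_t\|^2,\\
\theta_{t+1}&=\theta_t+\eta_t\big(X_t^\top r_t+(b-2)Hw_t\big), & \tau_{t+1}&=\tau_t+\gamma\eta_t .
\end{aligned}
\end{equation}
The output is a tail average weighted by step size. Put $w(s)=w_t$ for $\sigma^2\tau_t\le s<\sigma^2\tau_{t+1}$, and define the windows $I_j=[(j-1)h,jh]$ for $1\le j\le q+2$. We return the average over the last completed window,
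\[
w_{\rm sgd}=\frac1h\int_{I_{\hat\jmath}}w(s)\,ds,\qquad \hat\jmath=\min\{\lfloor\sigma^2\tau_K/h\rfloor,\ q+2\},
\]
or $w_0$ if $\hat\jmath=0$. We write $\SGD_\pi(w^*)=\E\|w_{\rm sgd}-w^*\|_H^2$. This is a gradient method, and it carries only $O(d)$ data-dependent numbers between steps.

Substituting $\pi=\Nor(0,M^{-1})$ and $\beta_t=(1+\kappa)\tau_t$ turns \eqref{eq:sgd} into
\[
w_{t+1}=w_t+\eta_t(\beta_{t+1}H+M)^{-1}X_t^\top r_t .
\]
This is the preconditioned update of \cite{su}, with $\beta$ increasing during the run.

The algorithm is equivariant under $w\mapsto H^{1/2}w/\sigma$. In the next subsection and in all proofs we normalize $H=I$ and $\sigma=1$.

\subsection{Excess Risk of Preconditioned SGD and of Arbitrary Estimators}
Draw $w^*\sim\pi$ and observe $Y_s=sw^*+B_s$, where $B$ is an independent standard Brownian motion in $\R^d$. Define
\[
m_s=\E[w^*\mid Y_s]=m_\pi(s,Y_s),\qquad D_s=\|m_s-w^*\|^2,\qquad T(s)=\int_0^s(1+D_u)\,du .
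\]
We will show that SGD does as well as $m_s$ and needs at most about $T(s)$ samples to reach time $s$. Call the window $I_j$ \emph{late} if $j=q+2$ or $T((j+1)h)\ge(\Gamma+\kappa)N$, and set
\[
\cR_\Gamma(\pi)=\E\max_{j:\ I_j\text{ late}}\ \frac1h\int_{I_j}D_s\,ds .
\]

\begin{theorem}[Excess risk upper bound for preconditioned SGD]\label{thm:sgd}
Let $\pi=p_0\pi_0+p_1\pi_1$ be the decomposition of $\pi$ along a partition of $\cB$ into two Borel sets. Then
\[
\int\SGD_\pi\,d\pi\le(1+\kappa)\big(p_0\cR_\Gamma(\pi_0)+p_1\cR_\Gamma(\pi_1)\big)+C/N .
\]
\end{theorem}

\begin{theorem}[Excess risk lower bound for arbitrary estimators]\label{thm:any}
Let $\cA$ use $N$ samples and let $z=\int\Risk_\cA\,d\pi$.
\begin{enumerate}
\item[(i)] Suppose $\pi$ is concentrated on a set $W$ where $\Risk_\cA\le\delta$. Suppose also that $\Gamma=\Gamma_\rho$, or that $W$ is covered by at most $e^{(\Gamma-1)N/2}$ balls of squared radius $8\delta$. Then $\cR_\Gamma(\pi)\le(1+\kappa)^2z+C/N$.
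\item[(ii)] For every $\pi$, we have $\cR_{\Gamma_\rho}(\pi)\le z+o(1)$.
\end{enumerate}
\end{theorem}

Part (i) handles small risks, where an additive $o(1)$ would be too crude. Part (ii) handles risks of constant order.

\subsection{Effectiveness of Preconditioned SGD}
\begin{theorem}[Preconditioned SGD matches every estimator]\label{thm:main}
Let $\rho>0$, $\epsilon\in(0,1)$ and $b\ge40/\epsilon$. There is $C=C(\rho,\epsilon,b)$ such that the following holds for all $d,H,\sigma,N$ and every estimator $\cA$ on $N$ samples. Run \eqref{eq:sgd} with $\Gamma=\Gamma_\rho$, so that it uses at most
\[
(1+\epsilon)\big(1+\log(1+\rho)\big)N
\]
samples.
\begin{enumerate}
\item[(i)] For every $\pi$ on $\cB$, we have $\int\SGD_\pi\,d\pi\le(1+\epsilon)\int\Risk_\cA\,d\pi+C\sigma^2/N$.
\item[(ii)] There exists $\pi$ such that
\begin{equation}\label{eq:match}
\SGD_\pi(w^*)\le(1+\epsilon)\,\Risk_\cA(w^*)+\frac{C\sigma^2}{N}
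\end{equation}
holds simultaneously for all $w^*\in\cB$.
\end{enumerate}
\end{theorem}

Part (i) is explicit: for a given prior, SGD built from that prior attains the Bayes risk of $N$ stored samples. In part (ii), $\pi$ depends on the competitor but not on $w^*$. SGD therefore inherits any adaptivity the competitor has, for example to unknown sparsity or smoothness. The additive term has the order of the risk of estimating a constant number of parameters.

The factor $\Gamma_\rho$ has a simple interpretation. Gradient noise is proportional to the current loss $1+D_s$, so one unit of denoising time costs $1+D_s$ samples. By the I-MMSE identity, $\E T(s)=s+2\,\mathsf I(w^*;Y_s)$. To match $N$ stored samples, SGD needs a time $s$ of at most about $N$. It must also acquire the information in those samples, which is at most $\frac N2\log(1+\rho)$ nats. When there is less to learn, the overhead is smaller.

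\begin{theorem}[Two samples per nat]\label{thm:entropy}
Let $W\subseteq\cB$ be a nonempty compact set on which $\Risk_\cA\le\delta\sigma^2$. Suppose $W$ is covered by $\mathcal N$ balls of squared $H$-radius $8\delta\sigma^2$. Then there are $\pi$ and $\Gamma$ for which \eqref{eq:sgd} uses at most $(1+\epsilon)(N+2\log\mathcal N)$ samples and satisfies \eqref{eq:match} for all $w^*\in W$.
\end{theorem}

The covering radius does not shrink with $N$. For example, if $W$ consists of $k$-sparse vectors and $k\log(ed/k)=o(N)$, the extra term is $o(N)$ for every $H$.

\begin{corollary}[Linear estimators]\label{cor:linear}
There is $\delta_1=\delta_1(\rho,\epsilon)>0$ with the following property. Let $\cA$ have the form $\hat w=A(X)y$, possibly with independent randomization. Then there are $\pi$ and $\Gamma$ for which \eqref{eq:sgd} uses at most $(1+\epsilon)^2N$ samples and satisfies \eqref{eq:match} at every $w^*\in\cB$ with $\Risk_\cA(w^*)\le\delta_1\sigma^2$.
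\end{corollary}

This covers the generalizable ridge solutions considered in \cite{su}. The penalty matrix need not commute with $H$, and there is no condition relating $N$ to the spectrum.

\subsection{Optimality of the Sample Inflation}
\begin{theorem}[Lower bound for gradient methods]\label{thm:lower}
Let $\rho>0$ and $\epsilon\in(0,1)$. There is $b_0=b_0(\rho,\epsilon)$ such that, for all large $N$, there are a dimension $d$, a prior $\mu$ on $\cB$ with $H=I$, and an estimator $\cA$ on $N$ samples with the following properties. The estimator satisfies
\[
\int\Risk_\cA\,d\mu\le(1+o(1))\,\sigma^2N^{-3/4}.
\]
Every gradient method with batch size $b\ge b_0$ that uses at most $\alpha N$ samples, where $\alpha\le\Gamma_\rho$, satisfies
\[
\int\Risk\,d\mu\ge\frac{\sigma^2N^{-3/4}}{(\alpha-\log(1+\rho))_++\epsilon}.
\]
\end{theorem}

If $\alpha<\Gamma_\rho$, the denominator is below one for small $\epsilon$, and $N^{-3/4}$ dominates $C/N$. So for large batch sizes, \eqref{eq:match} cannot hold with arbitrarily small $\epsilon$ at any inflation $\alpha<\Gamma_\rho$. Together with Theorem~\ref{thm:main}, this identifies the sample inflation as exactly $1+\log(1+\rho)$. Some condition on $b$ is necessary, since for $b=1$ the gradient and the loss reveal the example up to sign.

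\section{Discussion}
{\bf Conclusion.} For Gaussian least squares with known covariance, nonlinearly preconditioned SGD reproduces the risk function of every estimator. Relative to unrestricted use of the sample, a single pass of mini-batch gradients costs a factor $1+\log(1+\rho)$ in the worst case. It costs asymptotically nothing on low-risk sets of entropy $o(N)$.

{\bf Limitation and Future Work.} The results concern statistical efficiency. Evaluating $G_\pi$ can be computationally hard, the measure in Theorem~\ref{thm:main}(ii) comes from an existence theorem, and $C$ is not explicit. Unlike \cite{su}, we assume Gaussian data, use mini-batches and varying step sizes, and do not treat an estimated covariance. It remains open how much unlabeled data can replace knowledge of $H$, and whether Theorem~\ref{thm:lower} extends to all single-pass algorithms with nearly linear memory.

\appendix
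\section{Preliminary Facts}
Squared distances in $\cB$ are at most $4\rho$. By enlarging $C$, we may therefore assume that $N$ exceeds any given constant. From \eqref{eq:par},
\begin{equation}\label{eq:h}
(1+4\rho)h\le\kappa N/6,\qquad S=(q+2)h\le2N,\qquad 32\delta N=\kappa h .
\end{equation}

Let $w^*\sim\pi$. Suppose we observe $n$ regression samples $y=Xw^*+\xi$ and the path $(Y_u)_{u\le s}$, with $X,\xi,B$ independent. Denote this information by $\mathcal F_{n,s}$, and the posterior mean and covariance by $m_{n,s}$ and $\Sigma_{n,s}$. Put $D_{n,s}=\|m_{n,s}-w^*\|^2$ and $V_{n,s}=\tr\Sigma_{n,s}$. Inside integrals we write $v=w-w^*$. Define
\begin{equation}\label{eq:F}
F(n,s)=-2\log\int\exp\Big(\la\xi,Xv\ra-\tfrac12\|Xv\|^2+\la B_s,v\ra-\tfrac s2\|v\|^2\Big)\pi(dw),
\end{equation}
so that $\E F(n,s)=2\,\mathsf I(w^*;\mathcal F_{n,s})$. We use five standard facts.

\begin{enumerate}
\item[(F1)] For fixed $n$, It\^o's formula gives $dF=D_{n,s}\,ds-2\la m_{n,s}-w^*,dB_s\ra$. Its expectation is the I-MMSE identity \cite{gsv}.
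\item[(F2)] For fixed $n$, the process $m_{n,s}$ is a continuous $\mathcal F_{n,s}$-martingale with diffusion matrix $\Sigma_{n,s}$ \cite{eldan}. Hence
\[
\E\|m_{n,s'}-m_{n,s}\|^2=\int_s^{s'}\E\|\Sigma_{n,u}\|_F^2\,du\le\rho .
\]
\item[(F3)] Let $Z$ be a function of $w^*$ with at most $k$ values, and let $m_s^Z=\E[w^*\mid Y_s,Z]$. By orthogonality and (F1),
\[
\int_0^s\E\|m_u-m_u^Z\|^2du=2\,\mathsf I(w^*;Y_s)-2\,\mathsf I(w^*;Y_s\mid Z)=2\,\mathsf I(Z;Y_s)\le2\log k .
\]
\item[(F4)] For standard Gaussian $g$, the map $M\mapsto\mathsf I(w^*;M^{1/2}w^*+g)$ is concave on positive semidefinite matrices \cite{rpd}. Taking $M=X^\top X$, Jensen's inequality gives $\E F(N,0)\le\E F(0,N)$.
\item[(F5)] Let $P_{w^*}$ be the law of $n$ samples. Let $P_\circ$ be their law when $y\sim\Nor(0,(1+\rho)I)$ is independent of $X$. Then
\[
\log\frac{dP_{w^*}}{dP_\circ}=\frac n2\log(1+\rho)+\frac12\Big(\frac{\|y\|^2}{1+\rho}-\|\xi\|^2\Big).
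\]
Under $P_{w^*}$, the last term has mean at most $0$ and variance at most $2n$.
\end{enumerate}

We also need Gaussian conditioning. If $r=Xe+\xi\in\R^b$ and $L=1+\|e\|^2$, then $r\sim\Nor(0,LI)$. Given $r$, the rows of $X$ are independent with
\begin{equation}\label{eq:cond}
x_i\sim\Nor\big(r_ie/L,\ I-ee^\top/L\big).
\end{equation}

\section{Excess Risk Analysis of Preconditioned SGD}
The first lemma shows that damping absorbs any small perturbation of the input.

\begin{lemma}\label{lem:G}
Equation \eqref{eq:G} has a unique solution. It lies in $\cB$ and is jointly continuous in $(\pi,\tau,\theta)$, with the weak topology on $\pi$. Moreover, for $\tau>0$ and all vectors $Y,U,w^*$,
\[
\|G_\pi(\tau,Y+\kappa\tau w^*+U)-w^*\|\le\|m_\pi(\tau,Y)-w^*\|+\frac{2\|U\|}{\kappa\tau}.
\]
\end{lemma}
\begin{proof}
The map $m_\pi(\tau,\cdot)$ is continuous with values in $\cB$, so a solution exists by Brouwer's theorem. This map is the gradient of a convex log-partition function, so it is monotone. For $\tau>0$, two solutions $w,w'$ therefore satisfy $-\kappa\tau\|w-w'\|^2\ge0$. Uniqueness at $\tau=0$ is immediate. Continuity follows from uniqueness, compactness of $\cB$ and joint continuity of $m_\pi(\tau,\theta)$.

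For the last claim, put $\tilde w=w^*+U/(\kappa\tau)$ and $m=m_\pi(\tau,Y)$. The solution satisfies $w=m_\pi(\tau,Y+\kappa\tau(\tilde w-w))$. Monotonicity gives $\la w-m,\tilde w-w\ra\ge0$, and hence $\|w-\tilde w\|\le\|m-\tilde w\|$. Now use the triangle inequality twice.
\end{proof}

Next we show that $\theta_t$ is a denoising observation, up to an error whose norm does not depend on the dimension.

\begin{lemma}\label{lem:couple}
The run can be realized from independent $w^*$, $B$ and $\chi_0,\chi_1,\ldots\sim\chi^2_b$ so that, with $L_t=1+\|w_t-w^*\|^2$,
\[
\tau_{t+1}-\tau_t=\frac{\gamma^2}{L_t\chi_t},\qquad\theta_t=Y_{\tau_t}+\kappa\tau_tw^*+U_t,\qquad\E\max_{t\le K}\|U_t\|^2\le CN .
\]
Here $(\tau_t,\theta_t)$ is a function of $(w^*,B,\chi_0,\ldots,\chi_{t-1})$.
\end{lemma}
\begin{proof}
Put $e_t=w^*-w_t$ and write $(I-e_te_t^\top/L_t)^{1/2}=I-\Pi_t$. The matrix $\Pi_t$ has rank at most one and norm at most one. By \eqref{eq:cond}, given $w^*$ and the past,
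\[
(\|r_t\|^2,\ X_t^\top r_t)\overset{d}{=}\big(L_t\chi_t,\ \chi_te_t+\sqrt{L_t\chi_t}\,(I-\Pi_t)g_t\big),
\]
where $g_t$ is an independent standard Gaussian vector. This gives the formula for $\Delta_t:=\tau_{t+1}-\tau_t$.

Take $g_t=(B_{\tau_{t+1}}-B_{\tau_t})/\sqrt{\Delta_t}$. Given $w^*$ and all the $\chi$'s, $\tau_t$ is a stopping time of $B$, and $\Delta_t$ is known at time $\tau_t$. By the strong Markov property, $g_t$ has the required conditional law. Substituting into \eqref{eq:sgd} and using $(b-2)\eta_t=(1+\kappa)\Delta_t$, we get
\[
\theta_{t+1}-\theta_t=(1+\kappa)\Delta_tw^*+B_{\tau_{t+1}}-B_{\tau_t}+\underbrace{\frac{\gamma}{L_t}\Big(1-\frac{b-2}{\chi_t}\Big)e_t-\sqrt{\Delta_t}\,\Pi_tg_t}_{U_{t+1}-U_t}.
\]
Since $\E\chi_t^{-1}=1/(b-2)$ and $\E\chi_t^{-2}<\infty$, the increments of $U$ are martingale differences with second moment at most $C$. Doob's inequality and $K\le CN$ finish the proof.
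\end{proof}

\begin{lemma}\label{lem:disc}
$\displaystyle\E\sum_{t<K}\int_{\tau_t}^{\tau_{t+1}}\|m_s-m_{\tau_t}\|^2ds\le C$.
\end{lemma}
\begin{proof}
For $\ell>0$ and integer $j\ge0$, let $O_j(\ell)$ be the squared diameter of $\{m_s:j\ell\le s\le(j+2)\ell\}$. Doob's inequality and (F2) give $\sum_j\E O_j(\ell)\le32\rho$.

Let $n_j(\ell)$ count the $t<K$ with $\tau_t\in[j\ell,(j+1)\ell)$. A step with $\chi_t\le2b$ has length at least $c=\gamma^2/(2b(1+4\rho))$. So at most $1+\ell/c$ of the counted steps have $\chi_t\le2b$. This event has probability at least $1/2$ and is independent of $(\tau_t,w^*,B)$. Therefore $\E[n_j(\ell)\mid w^*,B]\le2(1+\ell/c)$.

Finally, $\ell_t=\gamma^2/\chi_t$ is at least $\tau_{t+1}-\tau_t$ and is independent of $(\tau_t,w^*,B)$. The quantity in the lemma is thus at most
\[
\sum_{t<K}\E\big[\ell_tO_{\lfloor\tau_t/\ell_t\rfloor}(\ell_t)\big]=\int\ell\sum_j\E[n_j(\ell)O_j(\ell)]\,\PP(\ell_0\in d\ell)\le64\rho\,\E[\ell_0(1+\ell_0/c)]\le C.\qedhere
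\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $Z\in\{0,1\}$ indicate the set containing $w^*$. Define $D_s^Z$ and $T^Z$ using $m_s^Z$ in place of $m_s$, and put
\[
\Xi=\int_h^S\mathbf 1\{s<\tau_K\}\Big(\|w(s)-w^*\|-\sqrt{D_s^Z}\Big)_+^2ds .
\]
For $s\in[\tau_t,\tau_{t+1})$ with $\tau_t>0$, Lemmas~\ref{lem:G} and~\ref{lem:couple} give
\[
\|w(s)-w^*\|-\sqrt{D_s^Z}\le\|m_s-m_s^Z\|+\|m_s-m_{\tau_t}\|+\frac{2\|U_t\|}{\kappa\tau_t}.
\]
Some step is longer than $h/2$ with probability at most $CK/h^2\le C/N$, and always $\Xi\le4\rho S$. If no step is that long, then $s\ge h$ implies $\tau_t\ge h/2$. So (F3), Lemma~\ref{lem:disc} and Lemma~\ref{lem:couple} yield $\E\Xi\le C$.

Lemma~\ref{lem:couple} also gives the identity
\begin{equation}\label{eq:clock}
\int_0^{\tau_K}\big(1+\|w(s)-w^*\|^2\big)ds=\sum_{t<K}\frac{\gamma^2}{\chi_t}.
\end{equation}
The right side has variance at most $CN$ and mean
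\[
\frac{K(b-2)}{(1+\kappa)^2}\ge\frac{(1-\kappa)\big((1+20\kappa)\Gamma N-b\big)}{(1+\kappa)^2}.
\]
We have $(1-\kappa)(1+20\kappa)>(1+\kappa)^6$. By Chebyshev's and Markov's inequalities, with probability at least $1-C/N$ the quantity \eqref{eq:clock} is at least $(1+\kappa)^4\Gamma N$ and $(1+1/\kappa)\Xi\le\kappa N$.

On this event, if $\tau_K<S$, then
\[
(1+\kappa)^4\Gamma N\le(1+4\rho)h+(1+\kappa)T^Z(\tau_K)+(1+1/\kappa)\Xi\le(1+\kappa)T^Z(\tau_K)+2\kappa N .
\]
Hence $T^Z(\tau_K)\ge(\Gamma+\kappa)N$, which also forces $\tau_K\ge N/(1+4\rho)\ge2h$. If instead $\tau_K\ge S$, then $\hat\jmath=q+2$. In both cases $\hat\jmath\ge2$ and $I_{\hat\jmath}$ is late for the prior $\pi_Z$. By convexity,
\[
\|w_{\rm sgd}-w^*\|^2\le\frac{1+\kappa}{h}\int_{I_{\hat\jmath}}D_s^Z\,ds+\frac{(1+1/\kappa)\Xi}{h}.
\]
Take expectations, using the bound $4\rho$ off the event.
\end{proof}

\section{Excess Risk Analysis of Arbitrary Estimators}
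\subsection{Small risk}
Here $\pi$ is concentrated on a set $W$ where $\Risk_\cA\le\delta$. By Markov's inequality,
\begin{equation}\label{eq:half}
P_{w^*}\big(\|\hat w-w^*\|^2\le2\delta\big)\ge1/2\qquad\text{for all }w^*\in W .
\end{equation}

\begin{lemma}\label{lem:cover}
$W$ is covered by at most $4e^{3\sqrt N}(1+\rho)^{N/2}$ balls of squared radius $8\delta$.
\end{lemma}
\begin{proof}
Take a maximal set of points $w_i\in W$ with pairwise squared distances above $8\delta$. The events $\{\|\hat w-w_i\|^2\le2\delta\}$ are disjoint. By (F5) and Chebyshev's inequality, $dP_{w_i}/dP_\circ\le e^{3\sqrt N}(1+\rho)^{N/2}$ with $P_{w_i}$-probability at least $3/4$. With \eqref{eq:half}, each event has $P_\circ$-probability at least $\frac14e^{-3\sqrt N}(1+\rho)^{-N/2}$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\mu$ be the posterior given $\mathcal F_{N,h}$, and let $\Delta=-\log\mu(\|v\|^2\le8\delta)$. Then $\E\Delta^2\le CN$.
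\end{lemma}
\begin{proof}
Let $\mathcal S=\{\|\hat w-w^*\|^2\le2\delta\}$ and $p=\PP(\mathcal S\mid\mathcal F_{N,h})=\mu(\|w-\hat w\|^2\le2\delta)$. On $\mathcal S$ we have $\Delta\le\log(1/p)$, so
\[
\E[\Delta^2\mathbf 1_{\mathcal S}]\le\E[p\log^2(1/p)]\le1 .
\]

Now fix $w^*$ in the support of $\pi$. Then $\Delta$ is the difference of the logarithms of two integrals as in \eqref{eq:F}, one over $\cB$ and one over $\{\|v\|^2\le8\delta\}$. Each depends on $N+\lceil h\rceil$ independent pieces: the samples, and increments of $B$ over intervals of length at most one. Deleting one piece changes the logarithm by $\log\int e^f d\nu$. Here $\nu$ is a probability measure independent of that piece, and
\[
f(v)=\xi_i\la x_i,v\ra-\tfrac12\la x_i,v\ra^2\qquad\text{or}\qquad f(v)=\la B_{t'}-B_t,v\ra-\tfrac{t'-t}{2}\|v\|^2 .
\]
In both cases $\E e^{f(v)}=1$ and $\E f(v)^2\le C$. Since $\log^2x\le x$ for $x\ge1$, Jensen's inequality gives $(\log\int e^fd\nu)^2\le\int(e^f+f^2)\,d\nu$. The Efron--Stein inequality now yields $\mathrm{Var}(\Delta\mid w^*)\le CN$.

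By \eqref{eq:half},
\[
\tfrac12\E[\Delta\mid w^*]^2\le2\E[\Delta^2\mathbf 1_{\mathcal S}\mid w^*]+2\mathrm{Var}(\Delta\mid w^*).
\]
Averaging over $w^*$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:compare}
With $h'=(1+\kappa)^2h$, we have $\E F(N,h')\ge\E F(0,N+h)-C$.
\end{lemma}
\begin{proof}
{\bf Tempering.} Any data-dependent probability measure $\nu$ satisfies $\mathsf I(w^*;\text{data})\ge\E\log\frac{d\nu}{d\pi}(w^*)$, by nonnegativity of relative entropy \cite{ba}. Choose
\[
\nu(dw)\propto\exp\Big(-\tfrac12\|y-Xw\|^2+\frac{\la Y_{h'},w\ra}{1+\kappa}-\frac{(1+\kappa)h}{2}\|w\|^2\Big)\pi(dw).
\]
Since $B_{h'}/(1+\kappa)$ has the law of $B_h$, we obtain $\E F(N,h')\ge-2\E\log\mathcal Z$, where
\[
\mathcal Z=\int\exp\Big(\la X^\top\xi+B_h,v\ra-\tfrac12\|Xv\|^2-\frac{(1+\kappa)h}{2}\|v\|^2\Big)\pi(dw).
\]

{\bf Localization.} We have $\mathcal Z=e^{-F(N,h)/2}\int e^{-\kappa h\|v\|^2/2}d\mu$, with $\mu$ as in Lemma~\ref{lem:mass}. In the last integral, the region $\|v\|^2>16\delta$ contributes at most $e^{-8\kappa h\delta}$. Its complement contributes at least $e^{-\Delta-4\kappa h\delta}$. Let $\mathcal Z_0$ be the part of $\mathcal Z$ coming from $\|v\|^2\le16\delta$. Then
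\[
\log\mathcal Z\le\log\mathcal Z_0+\log2+(\Delta-4\kappa h\delta)_+ .
\]
The inequality $(x-a)_+\le x^2/(4a)$ and Lemma~\ref{lem:mass} give $\E\log\mathcal Z\le\E\log\mathcal Z_0+C$.

{\bf Removing the design.} Condition on $\xi$ and rotate $\R^N$ so that $\xi$ lies on the first axis. The other $N-1$ rows of $X$ form a standard Gaussian matrix $X'$, independent of $X^\top\xi+B_h\sim\Nor(0,(\|\xi\|^2+h)I)$. We have $\|Xv\|\ge\|X'v\|$. For $\|v\|^2\le16\delta$,
\[
\E e^{-\|X'v\|^2/2}=(1+\|v\|^2)^{-(N-1)/2}\le e^{-(N-1)(1-8\delta)\|v\|^2/2}.
\]
Put $\lambda=(N-1)(1-8\delta)+(1+\kappa)h$. By \eqref{eq:h}, $\lambda\ge N+h+\kappa h/2$ for large $N$. Jensen's inequality over $X'$ gives $\E\log\mathcal Z_0\le\E\Psi(\|\xi\|^2+h)$, where
\[
\Psi(t)=\E\log\int e^{\la B_t,v\ra-\lambda\|v\|^2/2}\pi(dw).
\]
By It\^o's formula, $2\Psi'(t)$ is the expected trace of the covariance of a probability measure on $\cB$. Thus $0\le\Psi'\le\rho/2$, and
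\[
\E\log\mathcal Z_0\le\Psi(\lambda)+\tfrac\rho2\E\big(\|\xi\|^2-N-\kappa h/2\big)_+\le\Psi(\lambda)+C .
\]
Finally, $-2\Psi(\lambda)=\E F(0,\lambda)\ge\E F(0,N+h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}(i)]
The posterior mean minimizes the Bayes risk. Hence $\E D_s$ is nonincreasing and $\E D_{N,s}\le z$. By (F1), (F4) and Lemma~\ref{lem:compare},
\begin{align*}
\int_{I_{q+2}}\E D_s\,ds&\le\E F(0,N+h)-\E F(0,N)\\
&\le\E F(N,h')-\E F(N,0)+C\le(1+\kappa)^2hz+C .
\end{align*}
If $T(S)<(\Gamma+\kappa)N$, no other window is late. It remains to show that this holds with probability at least $1-C/N$.

By hypothesis or by Lemma~\ref{lem:cover}, $\pi$ is carried by $P\le4e^{3\sqrt N}e^{(\Gamma-1)N/2}$ disjoint cells of squared diameter at most $32\delta$. With probability at least $1-1/N$, the cell of $w^*$ has mass at least $1/(NP)$. In that case, restricting \eqref{eq:F} to this cell and applying Jensen's inequality gives
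\[
F(0,S)\le2\log(NP)+32\delta S-2\la B_S,\bar v\ra ,
\]
where $\bar v$ is the mean of $v$ over the cell. The last term and the martingale in (F1) are centered with variance at most $CN$. Also $32\delta S\le h$. By Chebyshev's inequality, with probability at least $1-C/N$,
\[
T(S)\le S+(\Gamma-1)N+2h=\Gamma N+4h<(\Gamma+\kappa)N.\qedhere
\]
\end{proof}

\subsection{Arbitrary risk}
Let $Z=\lfloor N\|w^*\|^2\rfloor$. In this subsection, $F$ and all doubly indexed quantities refer to the prior $\pi(\cdot\mid Z)$, and $\mathcal F_{n,s}$ includes $Z$. The quantities $D_s$ and $T$ still refer to $\pi$. Put
\[
\bar V_n(s)=\sup_{s'\ge s}V_{n,s'},
\]
which is nonincreasing in $s$. Call a family $\zeta_{n,s}$ \emph{negligible} if $\sup_n\int_0^{2N}\E|\zeta_{n,s}|\,ds=o(N)$.

\begin{lemma}\label{lem:local}
The family $D_{n,s}-\bar V_n(s)$ is negligible. For a fixed integer $\ell\ge1$, define
\begin{align*}
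\Err_n(s)={}&\big|F(n+\ell,s)-F(n,s)-\ell\log(1+\bar V_n(s))\big|\\
&+\sup_{0\le a\le\ell}\big|F(n,s+a)-F(n,s)-a\bar V_n(s)\big|.
\end{align*}
Then $\sup_n\int_0^{2N}\E\,\Err_n(s)\,ds\le CN\sqrt\ell+o(N)$, where $C$ does not depend on $\ell$.
\end{lemma}
\begin{proof}
By (F2), $\|\Sigma_{n,s}\|_F$ is negligible. Given $Z$, the value $\|w^*\|^2$ is known to within $1/N$. Expanding the square in $D_{n,s}$ gives
\begin{equation}\label{eq:thin}
\E[(D_{n,s}-V_{n,s})^2\mid\mathcal F_{n,s}]\le2N^{-2}+8\rho\|\Sigma_{n,s}\|_F .
\end{equation}
For $s'\ge s$ we have $V_{n,s'}\le\E[D_{n,s}\mid\mathcal F_{n,s'}]$. Doob's inequality therefore gives
\[
\E(\bar V_n(s)-V_{n,s})^2\le4\E(D_{n,s}-V_{n,s})^2 .
\]
So $D_{n,s}$, $V_{n,s}$ and $\bar V_n(s)$ differ by negligible amounts.

{\bf Increment in $s$.} Use (F1). The supremum of the martingale term has expectation at most $C\sqrt\ell$. Also $|D_{n,u}-D_{n,s}|\le4\sqrt\rho\,\|m_{n,u}-m_{n,s}\|$, so (F2) shows that $\int_s^{s+\ell}|D_{n,u}-D_{n,s}|\,du$ is negligible. This bounds the second term of $\Err_n(s)$.

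{\bf Increment in $n$.} Condition on $\mathcal F_{n,s}$ and drop the indices. Let $\mu$ be the posterior law of $u=w^*-m$. Let $(X,y)$ be the $\ell$ new samples, with noise $\xi$, and put $r=y-Xm$. Write $\varphi_a$ for the density of $\Nor(0,aI_\ell)$. The density of $r$ given $X$ is $p(r\mid X)=\int\varphi_1(r-Xu)\,\mu(du)$, and
\[
F(n+\ell,s)-F(n,s)=\ell\log(1+V)+\Big(\frac{\|r\|^2}{1+V}-\|\xi\|^2\Big)-2\log\frac{p(r\mid X)}{\varphi_{1+V}(r)} .
\]
Given $w^*$, we have $\|r\|^2\sim(1+D)\chi^2_\ell$. So the middle term has expected absolute value at most $C\sqrt\ell+\ell\,\E|D-V|$.

By Jensen's inequality,
\[
0\le-\log p(r\mid X)\le-\log\varphi_1(0)+\tfrac12\int\|r-Xu\|^2\mu(du).
\]
Hence the last term is bounded in $L^2$ by a constant depending only on $\ell$ and $\rho$. To show that it is negligible, it now suffices to show that it tends to zero in probability along any sequence of posteriors, in any dimensions, with $N\to\infty$ and $\|\Sigma\|_F\to0$.

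Pass to a subsequence with $V\to V_\infty$, and draw $u,u'$ independently from $\mu$. By \eqref{eq:thin}, $\|u\|^2\to V_\infty$ in probability. Also $\E\la u,u'\ra^2=\|\Sigma\|_F^2\to0$. So $(Xu,Xu')$ converges in law to two independent $\Nor(0,V_\infty I_\ell)$ vectors. For each fixed $r$, the first two moments of $p(r\mid X)$ over $X$ thus converge to $\varphi_{1+V_\infty}(r)$ and its square. By dominated convergence,
\[
\int\E_X\big(\varphi_{1+V_\infty}(r)-p(r\mid X)\big)_+dr\to0 .
\]
This is convergence in total variation of the two joint laws of $(X,r)$. Their likelihood ratio therefore tends to one in probability, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}(ii)]
By (F1), (F3) and Lemma~\ref{lem:local},
\begin{equation}\label{eq:unif}
\E\sup_{s\le S}\Big(\Big|F(0,s)-\int_0^s\bar V_0\Big|+\Big|\int_0^sD_u\,du-\int_0^s\bar V_0\Big|\Big)=o(N).
\end{equation}
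Here (F3) is applied with $k\le\rho N+1$.

{\bf An interpolating path.} We exchange regression samples for denoising time in blocks of size $\ell$. Put $Q=\lceil N/\ell\rceil$ and $N'=Q\ell$. Draw $s_Q$ uniformly from $[h,3h/2]$, independently of everything else. For $k=Q-1,\ldots,0$, set
\[
c_k=\frac{1}{1+\bar V_{k\ell}(s_{k+1})},\qquad s_k=s_{k+1}+\ell c_k .
\]
If $\ell\le h/2$, all $s_k$ lie in $[h,S]$. Each map $s_{k+1}\mapsto s_k$ is the identity plus a nondecreasing function. So the map $s_Q\mapsto s_k$ never shrinks distances. Conditionally on everything except $s_Q$, each $s_k$ therefore has a density bounded by $2/h$. By Lemma~\ref{lem:local}, the total error
\[
\Err=\sum_{k<Q}\big(\Err_{k\ell}(s_{k+1})+\Err_{k\ell}(s_{k+1}-h)\big)
\]
has expectation at most $CN/\sqrt\ell+o(N)$ for fixed $\ell$. Letting $\ell\to\infty$ slowly enough, we get $\ell=o(N)$ and $\E\,\Err=o(N)$.

Let $\phi(c)=c-1-\log c$. Then $\log(1+V)-cV\le\phi(c)$, with equality at $c=1/(1+V)$. Sum the increments of $F$ along the path $(k\ell,s_k)$, where equality holds, and along the shifted path $(k\ell,s_k-h)$. With $\Phi=\ell\sum_k\phi(c_k)$, we obtain
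\begin{align}
F(N',s_Q)-F(0,s_0)&\ge\Phi-\Err,\label{eq:p1}\\
F(N',s_Q-h)-F(0,s_0-h)&\le\Phi+\Err.\label{eq:p2}
\end{align}

{\bf The error is small by time $s_0$.} Subtract \eqref{eq:p2} from \eqref{eq:p1}, and use \eqref{eq:unif}. Since $s_Q$ is independent of $F$ and $\E D_{N',s}\le z$, fact (F1) gives
\begin{equation}\label{eq:small}
\E\int_{s_0-h}^{s_0}\bar V_0\le\E\big[F(N',s_Q)-F(N',s_Q-h)\big]+o(N)\le hz+o(N).
\end{equation}

{\bf The budget suffices to reach $s_0$.} Let $P_Z$ be the law of $N'$ samples given $Z$, so that $F(N',0)=2\log(dP_{w^*}/dP_Z)$. The ratio $dP_\circ/dP_Z$ has mean one. By Markov's inequality and (F5), $F(N',0)\le N\log(1+\rho)+o_P(N)$. Then (F1) gives
\[
F(N',s_Q)\le N\log(1+\rho)+4\rho s_Q+o_P(N).
\]
Since $c_k-\phi(c_k)=1+\log c_k\le1$, we have $s_0-\Phi\le s_Q+N'$. By \eqref{eq:unif} and \eqref{eq:p1},
\[
T(s_0)\le s_0-\Phi+F(N',s_Q)+o_P(N)\le\Gamma_\rho N+(1+4\rho)s_Q+o_P(N).
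\]
The slope of $T$ is at most $1+4\rho$. So \eqref{eq:h} gives $T(s_0+h)<(\Gamma_\rho+\kappa)N$ with probability $1-o(1)$.

On this event every late window has $jh\ge s_0$. As $\bar V_0$ is nonincreasing, every late window then satisfies $\int_{I_j}\bar V_0\le\int_{s_0-h}^{s_0}\bar V_0$. Combining this with \eqref{eq:unif} and \eqref{eq:small} proves the claim.
\end{proof}

\section{Analysis of Preconditioned SGD against Arbitrary Estimators}\label{app:main}
We use Ky Fan's inequality \cite{fan}. Let $\mathcal P$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:\mathcal P\times\mathcal P\to\R$ be lower semicontinuous in its first argument and concave in its second. Then some $\pi\in\mathcal P$ satisfies $\sup_\mu f(\pi,\mu)\le\sup_\mu f(\mu,\mu)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Split $\pi$ into $\pi_0$ on $\{\Risk_\cA\le\delta\}$ and $\pi_1$ on the complement, omitting a part of mass zero. Let $z_i=\int\Risk_\cA\,d\pi_i$. Theorem~\ref{thm:any}(i) gives $\cR_{\Gamma_\rho}(\pi_0)\le(1+\kappa)^2z_0+C/N$. Since $z_1>\delta$, Theorem~\ref{thm:any}(ii) gives $\cR_{\Gamma_\rho}(\pi_1)\le(1+\kappa)z_1$ once $N$ exceeds a constant. Now apply Theorem~\ref{thm:sgd} and $(1+\kappa)^3\le1+\epsilon$.

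(ii) Let $\mathcal P$ be the set of probability measures on $\cB$. It is convex, and it is compact and metrizable in the weak topology. Define
\[
f(\pi,\mu)=\int\big(\SGD_\pi(w)-(1+\epsilon)\Risk_\cA(w)\big)\,\mu(dw).
\]
This is linear in $\mu$, and $f(\mu,\mu)\le C/N$ by part (i).

To check continuity in $\pi$, let $\pi_n\to\pi$ and run all the algorithms on the same data. Almost surely, the run with $\pi$ has nonzero residuals. Its final time $\tau_K$ is almost surely not a multiple of $h$, because the last increment has a density. By Lemma~\ref{lem:G} and induction on $t$, the iterates and the times converge, and hence so do the outputs. Bounded convergence gives $f(\pi_n,\mu)\to f(\pi,\mu)$.

Ky Fan's inequality now yields $\pi$ with $f(\pi,\mu)\le C/N$ for all $\mu$. Taking $\mu$ to be a point mass gives \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
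Take $\Gamma=\min\{1+2N^{-1}\log\mathcal N,\ \Gamma_\rho\}$. Theorems~\ref{thm:sgd} and~\ref{thm:any}(i) give $f(\mu,\mu)\le C/N$ for every probability measure $\mu$ on $W$. Apply Ky Fan's inequality to the set of these measures.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The set $W=\{w\in\cB:\Risk_\cA(w)\le\delta_1\}$ is compact by Fatou's lemma. We may assume that it is nonempty, so that $\E\|A\|_F^2<\infty$. Put $J=\E[AX]$. The entries of $X$ are orthonormal in $L^2$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\|J\|_F^2\le N\sum_{i,j,k}(\E A_{ji}X_{ik})^2\le N\,\E\|A\|_F^2 .
\]
Consequently,
\begin{equation}\label{eq:lin}
\Risk_\cA(w)\ge\|w-Jw\|^2+\|J\|_F^2/N .
\end{equation}
So at most $N\sqrt{\delta_1}$ singular values of $J$ exceed $\delta_1^{1/4}$. Every $w\in W$ lies within distance $\sqrt{\delta_1}+\delta_1^{1/4}\sqrt\rho$ of the span of the corresponding left singular vectors. For small $\delta_1$ this distance is at most $\sqrt\delta$. A volume argument then covers $W$ by
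\[
\mathcal N\le\big(1+2\sqrt{\rho/\delta}\big)^{N\sqrt{\delta_1}}
\]
balls of radius $2\sqrt\delta$. Decrease $\delta_1$ so that $2\log\mathcal N\le\epsilon N$, and apply Theorem~\ref{thm:entropy}.
\end{proof}

Average \eqref{eq:lin} over the $d$ coordinate vectors scaled by $\sqrt\rho$, and minimize over $J$. This gives the bound $\rho d/(d+\rho N)$ quoted in Section~4.1.

\section{Analysis of the Optimal Sample Inflation}
One query cannot supply both much Shannon information and much Fisher information. The next lemma makes this precise. The response to a query $w_t$ is equivalent to the pair $R=\|r_t\|$, $g=X_t^\top r_t/\|r_t\|$. Put $e=w^*-w_t$ and $L=1+\|e\|^2$.

\begin{lemma}\label{lem:query}
Condition on the past, and let $w^*$ have any distribution on $\cB$.
\begin{enumerate}
\item[(i)] $2\,\mathsf I(w^*;R,g)\le b\,\E[1-1/L]+c_b$, where $c_b$ depends only on $(\rho,b)$ and $c_b/b\to0$ as $b\to\infty$.
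\item[(ii)] The Fisher information of $(R,g)$ about any $p$ coordinates of $w^*$ has trace at most $p(1+b/L)+b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $t$ from the batch.

(i) Choose a unit vector $a$ with $w_t\in\R a$. Write $w^*=\omega a+w_\perp$ with $w_\perp\perp a$, and put $L_\perp=1+\|w_\perp\|^2\le L$. Reveal also $(Xa,y)$, which determines $r$ and $\la g,a\ra$.

The law of $(Xa,y)$ depends on $w^*$ only through $(\omega,L_\perp)$, since $y\mid Xa\sim\Nor(\omega Xa,L_\perp I)$. Rounding both parameters up to multiples of $1/b$ changes this law by at most $1$ in relative entropy. There are at most $n_b=(2\sqrt\rho\,b+2)(\rho b+2)$ rounded pairs. Comparing with the uniform mixture of their laws gives $\mathsf I(w^*;Xa,y)\le1+\log n_b$.

Let $r'=Xw_\perp+\xi=y-\omega Xa$. By \eqref{eq:cond}, given $(w^*,Xa,y)$, the component of $g$ in $a^\perp$ has law
\[
\Nor\Big(\frac{\la r',r\ra}{\|r\|L_\perp}w_\perp,\ I-\frac{w_\perp w_\perp^\top}{L_\perp}\Big).
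\]
Twice its relative entropy with respect to the standard Gaussian is at most the squared norm of its mean plus $\log(1+\rho)$. Given $w^*$ and $r$, the vector $r'$ is Gaussian with mean $L_\perp r/L$ and covariance at most $L_\perp I$. Hence
\[
\E\big[\la r',r\ra^2/\|r\|^2\mid w^*\big]\le bL_\perp^2/L+L_\perp .
\]
The expected squared norm of the mean is thus at most $b\,\E[1-1/L]+1$. The chain rule proves (i) with $c_b=3+2\log n_b+\log(1+\rho)$.

(ii) By \eqref{eq:cond}, $R^2\sim L\chi_b^2$ and $g\mid R\sim\Nor(Re/L,\ I-ee^\top/L)$. Up to terms free of $e$, the joint log-density is
\[
-\tfrac12(R-\la g,e\ra)^2-\tfrac{b-1}{2}\log L .
\]
Its negative Hessian in $e$ is at most $gg^\top+(b-1)I/L$. Also $\E gg^\top=I+(b-1)ee^\top/L$. Take the trace over the $p$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf The instance.} Fix $0<\rho_0<\rho_1<\rho$ with $\log(1+\rho_0)\ge\log(1+\rho)-\epsilon/4$. Let $P=\lceil(1+\rho_0)^{N/2}\rceil$, $p=\lceil N^{1/4}\rceil$ and $d=P+p$. Under $\mu$,
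\[
w^*=(\sqrt{\rho_1}\,\mathbf e_{j^*},\ u)\in\R^P\times\R^p .
\]
The index $j^*$ is uniform on $\{1,\ldots,P\}$. Independently, the coordinates of $N^{1/4}u$ are i.i.d.\ from a fixed smooth density supported on $[-1,1]$ with finite Fisher information. Since $\|u\|^2\le pN^{-1/2}\to0$, we have $w^*\in\cB$ for large $N$.

{\bf The competitor.} Let $\hat j$ minimize $\|y-\sqrt{\rho_1}X\mathbf e_j\|$ over $j\le P$. Estimate $u$ by least squares of the resulting residual on the last $p$ columns, and project the combined estimate onto $\cB$.

Fix $\zeta>0$ with $e^{2\zeta}(1+\rho_0)<1+\rho_1$. With probability $1-e^{-\Omega(N)}$,
\[
\|y-\sqrt{\rho_1}X\mathbf e_{j^*}\|^2\le(1+\zeta)N\qquad\text{and}\qquad\|y\|^2\ge(1-\zeta)(1+\rho_1)N .
\]
For $j\ne j^*$, the column $X\mathbf e_j$ is independent of $y$. For such $y$, a Chernoff bound gives
\begin{align*}
\PP\big(\|y-\sqrt{\rho_1}X\mathbf e_j\|^2\le(1+\zeta)N\mid y\big)&\le e^{(1+\zeta)N/2}(1+\rho_1)^{-N/2}e^{-\|y\|^2/(2+2\rho_1)}\\
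&\le e^{\zeta N}(1+\rho_1)^{-N/2}.
\end{align*}
By a union bound, $\hat j=j^*$ with probability $1-e^{-\Omega(N)}$. Least squares with the correct index has risk $p/(N-p-1)$. So the risk of $\cA$ is at most $(1+o(1))N^{-3/4}$.

{\bf Gradient methods.} Choose $b_0$ so that $\Gamma_\rho(c_b+1)/b\le\epsilon/4$ for all $b\ge b_0$. We may assume that the method makes exactly $K=\lfloor\alpha N/b\rfloor$ queries. We may also assume that its Bayes risk is at most $N^{-3/4}/\epsilon$, since otherwise the claim holds. Then rounding its output recovers $j^*$ with probability $1-o(1)$.

Put $\Theta=b\sum_{t<K}\E[1/L_t]$, where $L_t=1+\|w_t-w^*\|^2$. Fano's inequality and Lemma~\ref{lem:query}(i) give
\[
(1-o(1))N\log(1+\rho_0)\le2\,\mathsf I(w^*;\text{transcript})\le Kb-\Theta+Kc_b .
\]
Therefore
\[
K+\Theta\le N\big(\alpha-\log(1+\rho)+\epsilon/2+o(1)\big).
\]

Fisher information adds over adaptive queries. By Lemma~\ref{lem:query}(ii), the information matrix $\mathcal I$ of the transcript about $u$ satisfies $\E\tr\mathcal I\le p(K+\Theta)+\alpha N$. The prior of $u$ has information matrix $\mathcal I_0$ with $\tr\mathcal I_0=O(p\sqrt N)$. The multivariate van Trees inequality \cite{gl} states that every estimator $\hat u$ satisfies $\E\|\hat u-u\|^2\ge p^2/(\E\tr\mathcal I+\tr\mathcal I_0)$. Apply it given $j^*$, and average over $j^*$ using Jensen's inequality. For large $N$,
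\[
\int\Risk\,d\mu\ge\frac{p}{K+\Theta+o(N)}\ge\frac{N^{-3/4}}{(\alpha-\log(1+\rho))_++\epsilon}.\qedhere
\]
\end{proof}

\end{document}
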